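# The LP relaxation of 2-means is asymptotically tight on isotropic Gaussian data exactly up to dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Xia relaxed minimum sum-of-squares clustering to a linear program (LP) with triangle inequalities. This LP is often exact in experiments, but its known guarantees assume separated clusters. We ask how it behaves, for $k=2$, on data that contain no clusters. Take independent samples from a rotation-invariant log-concave density in $\mathbf R^d$, such as the standard Gaussian. We prove that, as the sample grows, the relaxation gap per point tends to zero if $d\le5$ and stays bounded away from zero if $d\ge6$. For $d\le5$ it also tends to zero for every Gaussian, and for balanced mixtures of two spherical Gaussians of equal variance at any separation. The positive results come from a deterministic criterion that compares the data with a Student distribution. In arbitrary dimension, we consider a finite-variance signal on a line with independent Gaussian noise orthogonal to it. There we locate the transition, up to a universal factor, in terms of the Frobenius norm of the noise covariance.

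## 1 Introduction

Minimum sum-of-squares clustering (MSSC) asks for a partition of points $S=(s_1,\dots,s_n)$ in $\mathbf R^d$ into $k$ groups that minimizes the total squared distance to the group centroids. Heuristics such as K-means supply good partitions. To certify their quality one needs lower bounds, and these usually come from convex relaxations.

Let $W_S$ be the matrix with rows $s_i$, and let $e$ be the all-one vector. Peng and Xia [11] showed that MSSC amounts to minimizing $\mathrm{Tr}(W_SW_S^T(I-Z))$ over the nonnegative symmetric projections $Z$ with $Ze=e$ and $\mathrm{Tr}(Z)=k$. They proposed a semidefinite (SDP) relaxation, studied further in [10], and a linear one. For $k=2$, the only case treated here, the latter is

$$
\begin{aligned}
\min\ &\mathrm{Tr}\big(W_SW_S^T(I-Z)\big)\\
&Z=Z^T,\quad Ze=e,\quad \mathrm{Tr}(Z)=2,\quad Z\ge0,\\
&Z_{ij}\le Z_{ii},\quad Z_{ij}+Z_{il}\le Z_{ii}+Z_{jl}\quad\text{for all }i,j,l.
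\end{aligned}\tag{1}
$$

Much of the later theory concerns the recovery of planted clusters. For samples from unit balls with centers at distance $\Delta$, Awasthi et al. [1] showed that the LP without triangle inequalities needs $\Delta>4$. Guarantees for the SDP appear in [1, 6]. De Rosa and Khajavirad [2] proved that (1) recovers two balls when $\Delta>1+\sqrt3$. De Rosa, Khajavirad and Wang [3] gave conditions for clusters of unequal size and constructed inputs on which (1) is not exact. They also found it exact on almost all of their test data, and raised the question of its behavior under generative models.

These guarantees attribute the success of (1) to separation. In the present paper we ask whether separation is needed at all: does (1) find the value of the best split of a single Gaussian cloud? We have not seen this case considered.

The answer depends on the dimension. For every rotation-invariant log-concave density, the gap per point vanishes in the large-sample limit if and only if $d\le5$. For $d\le5$ it also vanishes for linear images of these densities, and for balanced mixtures of two spherical Gaussians of equal variance, however much they overlap. Above dimension five we give conditions on the covariance spectrum, for and against a vanishing gap, that do not involve the number of coordinates. All of these statements concern the optimal value. Unlike the recovery theorems of [2, 3], they do not assert that the optimal matrix of a finite sample is integral.

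Several of our tools are borrowed. Relaxing ratios of cuts to ratios of metrics goes back to Leighton and Rao [8]. The weakness of triangle inequalities on nearly constant metrics is familiar from max-cut [12], as is averaging over the rotations of a sphere [4, 9]. Our main inequality is proved by coupling random angles so that their sum is constant, an idea from the theory of complete mixability [14].

Section 2 restates (1) as a problem on metrics. Section 3 proves the dimension threshold, and Section 4 treats noise of arbitrary dimension. Section 5 compares the LP with the SDP, and Section 6 lists open questions.

## 2 Equivalence of the LP to a Problem on Metrics

The objective of (1) is translation invariant, so we center $S$. Define the *LP gain*

$$g_{LP}(S)=\frac1n\max\{\mathrm{Tr}(W_S^TZW_S): Z\text{ feasible for (1)}\}.$$

Define the *gain* $g(S)$ in the same way, with $Z$ restricted to the projections that come from partitions. Then $g_{LP}(S)-g(S)\ge0$ is the gap per point between MSSC and (1).

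For a nonconstant centered random vector $X$ with finite variance, put

$$g(X)=E|X|^2-\inf_{c_1,c_2}E\min_j|X-c_j|^2=\sup_A\frac{|E[X1_A]|^2}{P(A)(1-P(A))},\tag{2}$$

where $A$ ranges over events with $0<P(A)<1$. Events determined by $X$ suffice.

Let $S_n$ consist of $n$ independent samples of $X$. The quadratic Wasserstein distance $\epsilon_n$ between its empirical law and the law of $X$ tends to zero almost surely, and hence $g(S_n)\to g(X)$ [13]. We say that (1) is *asymptotically tight* for $X$ if $g_{LP}(S_n)\to g(X)$ almost surely. We say that it *has a gap* if $\liminf g_{LP}(S_n)>g(X)$ almost surely.

We write $X\prec X'$ (the convex order) if $E\psi(X)\le E\psi(X')$ for all convex $\psi$. By Strassen's theorem [16], for integrable vectors this holds exactly when there is a coupling with $E[X'\mid X]=X$. A data set is identified with its empirical law.

**Lemma 2.1** *For centered $S$,*

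$$g_{LP}(S)=\max_\delta\frac{-\sum_{i,j}\delta_{ij}\langle s_i,s_j\rangle}{\sum_{i,j}\delta_{ij}},$$

*where $\delta$ ranges over the nonzero pseudometrics on $\{1,\dots,n\}$.*

**Proof:** If $Z$ is feasible, then $\delta_{ij}=Z_{ii}+Z_{jj}-2Z_{ij}$ is a pseudometric by the last line of (1). It satisfies $\sum\delta_{ij}=2n$ and $\sum\delta_{ij}\langle s_i,s_j\rangle=-2\,\mathrm{Tr}(W_S^TZW_S)$.

Conversely, scale a pseudometric so that $\sum\delta_{ij}=2n$. Set $r_i=\frac1n\sum_l\delta_{il}$ and $Z_{ij}=(r_i+r_j-\delta_{ij})/2$. Then $Ze=e$, $\mathrm{Tr}(Z)=2$ and $Z_{ii}+Z_{jj}-2Z_{ij}=\delta_{ij}$, so the three-index constraints hold. Averaging triangle inequalities gives $\delta_{ij}\le r_i+r_j$ and $r_j\le r_i+\delta_{ij}$. These say that $0\le Z_{ij}\le Z_{ii}$. ∎

The next two lemmas pass from distributions to samples.

**Lemma 2.2** *If $g_{LP}(S)\le g(X)$ for every finite $S\prec X$, then (1) is asymptotically tight for $X$.*

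**Proof:** Given $S_n$, couple a uniform index $J$ with $X$ so that $E|s_J-X|^2=\epsilon_n^2$. The points $s_i'=E[X\mid J=i]$ form a centered data set $S'\prec X$ with $\frac1n\sum|s_i-s'_i|^2\le\epsilon_n^2$. A feasible $Z$ is doubly stochastic, so its operator norm is one. Hence

$$\tfrac1n\mathrm{Tr}(W_{S_n}^TZW_{S_n})\le g_{LP}(S')+\epsilon_n\big(2\sqrt{E|X|^2}+\epsilon_n\big).$$

Centering $S_n$ lowers the left side by the squared norm of the sample mean. Thus $\limsup g_{LP}(S_n)\le g(X)=\lim g(S_n)$. ∎

**Lemma 2.3** *Let $X'$ be an independent copy of $X$, and let $B$ be an event that depends symmetrically on $(X,X')$. Almost surely,*

$$\liminf g_{LP}(S_n)\ge\frac{-E[\langle X,X'\rangle1_B]}{1+P(B)}.$$

**Proof:** For $i\ne j$ put $\delta_{ij}=1+1_B(s_i,s_j)$. This is a metric because its values are 1 and 2. Apply Lemma 2.1 and the strong law for U-statistics [5], noting that $E\langle X,X'\rangle=0$. Centering does not affect the limit, since $\delta$ is bounded and the sample mean tends to zero. ∎

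For upper bounds we use a homogeneous form of the problem. Let $\Omega$ be a probability space with a measure-preserving involution $\omega\mapsto-\omega$. A *triangle kernel* is a bounded measurable symmetric function $Y$ on $\Omega^2$ such that

$$Y(-\omega,\omega')=-Y(\omega,\omega'),\qquad Y(\omega,\omega')+Y(\omega',\omega'')\le1+Y(\omega,\omega'').\tag{3}$$

**Lemma 2.4** *Let $v=(v_0,\tilde v):\Omega\to\mathbf R\times\mathbf R^d$ be odd and integrable, with $v_0\ne0$ almost surely, and put $m=E|v_0|$. Let $V$ have the law of $\tilde v/v_0$ under the measure reweighted by $|v_0|/m$. Suppose that, for independent $\omega,\omega'$ and every triangle kernel,*

$$E\big[Y(\omega,\omega')\langle v(\omega),v(\omega')\rangle\big]\le m^2.\tag{4}$$

*Then $g_{LP}(S)\le1$ for every centered $S\prec V$.*

**Proof:** Strassen's theorem gives Borel functions $p_i\ge0$ with

$$\sum_ip_i=1,\qquad Ep_i(V)=1/n,\qquad E[Vp_i(V)]=s_i/n.$$

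We regard $p_i$ as the even function $p_i(\tilde v/v_0)$ on $\Omega$, with value $1/n$ where $v_0=0$. Given a pseudometric scaled so that $\delta\le1$, set

$$Y(\omega,\omega')=\mathrm{sgn}\,v_0(\omega)\ \mathrm{sgn}\,v_0(\omega')\sum_{i,j}p_i(\omega)p_j(\omega')(1-\delta_{ij}).$$

For all signs $\varepsilon,\varepsilon',\varepsilon''$ we have

$$\varepsilon\varepsilon'(1-\delta_{ij})+\varepsilon'\varepsilon''(1-\delta_{jl})-\varepsilon\varepsilon''(1-\delta_{il})\le1.$$

Indeed, either one coefficient is negative and this is a triangle inequality, or all three are negative. By multilinearity the inequality also holds when some signs are zero. Averaging over $i,j,l$ shows that $Y$ is a triangle kernel.

Since $E[\mathrm{sgn}(v_0)p_iv]=\frac mn(1,s_i)$, inequality (4) reads $\sum(1-\delta_{ij})(1+\langle s_i,s_j\rangle)\le n^2$. As $S$ is centered, this means $\sum\delta_{ij}(1+\langle s_i,s_j\rangle)\ge0$. Lemma 2.1 completes the proof. ∎

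## 3 The Threshold at Dimension Five

We first prove (4) for the unit sphere of $\mathbf R^6$. We then identify distributions to which Lemma 2.4 applies, and show that the conclusion fails one dimension higher.

### 3.1 An Inequality on the Sphere

**Lemma 3.1** *Let $\varphi$ be a bounded Borel function on $[0,\pi]$. Suppose that $\varphi(\pi-\ell)=-\varphi(\ell)$, and that $\varphi(\alpha+\beta)\le\varphi(\alpha)+\varphi(\beta)$ whenever $\alpha+\beta\le\pi$. Then*

$$\int_0^{\pi/2}\varphi(\ell)f(\ell)\,d\ell\ge0,\qquad\text{where } f(\ell)=\sin^4\ell\,\cos\ell.$$

**Proof:** The hypotheses give $\varphi(\alpha_1)+\varphi(\alpha_2)+\varphi(\alpha_3)\ge0$ for nonnegative angles with sum $\pi$. This yields two families of weights against which $\varphi$ has a nonnegative integral.

First, $\varphi(\pi/2)=0$, so $\varphi(\ell)+\varphi(\pi/2-\ell)\ge0$. Thus $\int\varphi h\ge0$ for every integrable $h\ge0$ on $[0,\pi/2]$ that is symmetric about $\pi/4$.

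Second, for $0<a<\pi/4$ let $\Lambda_a$ be the tent function with support $[a,\pi/2]$ and peak $\Lambda_a(\pi/2-a)=a$. If $(B_1,B_2,B_3)$ is uniform on the probability simplex, then

$$aB_1+(\pi/2-a)B_2+(\pi/2)B_3$$

has density proportional to $\Lambda_a$. Cyclic shifts of the $B_i$ give three variables with this law and with sum $\pi$. Thus $\int\varphi\Lambda_a\ge0$.

It remains to decompose $f$ into such weights. We have

$$f''(\ell)=\sin^2\ell\cos\ell\,(12-25\sin^2\ell),\qquad f''(\tfrac\pi2-\ell)=-\sin\ell\cos^2\ell\,(13-25\sin^2\ell).$$

On $[0,\pi/4]$ we have $\cos\ell\ge\sin\ell$ and $13-25\sin^2\ell>0$. Therefore

$$q(\ell):=f''(\ell)-f''(\tfrac\pi2-\ell)\ge\sin^2\ell\cos\ell\,(25-50\sin^2\ell)\ge0$$

on this interval. Define

$$h=f-\int_0^{\pi/4}q(a)\Big(1-\frac{4a}\pi\Big)\Lambda_a\,da.$$

The lemma follows once we show that $h$ is symmetric about $\pi/4$ and nonnegative.

*Symmetry.* For $\ell\le\pi/4$,

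$$\Big(1-\frac{4a}\pi\Big)\big(\Lambda_a(\tfrac\pi2-\ell)-\Lambda_a(\ell)\big)=\min(a,\ell)\Big(1-\frac4\pi\max(a,\ell)\Big).$$

This is the Green function of $-d^2/d\ell^2$ on $[0,\pi/4]$ with zero boundary values. The function $A(\ell)=f(\pi/2-\ell)-f(\ell)$ vanishes at both ends of this interval and satisfies $-A''=q$. Hence $h(\pi/2-\ell)=h(\ell)$.

*Nonnegativity.* For $\ell\le\pi/4$,

$$h(\ell)=f(\ell)-\frac2\pi\int_0^\ell q(a)\,a\,(\ell-a)\,da.$$

So $h(0)=h'(0)=0$. Integration by parts gives $\int_0^{\pi/4}a\,q(a)\,da=-\frac\pi4A'(\frac\pi4)=\frac\pi2f'(\frac\pi4)$, and hence $h'(\pi/4)=0$. Moreover,

$$h''(\ell)=\frac2\pi\,\ell\sin\ell\cos^2\ell\,(13-25\sin^2\ell)\,\big(P(\ell)Q(\ell)-1\big),$$

where

$$P(\ell)=\frac{(\pi/2-\ell)\tan\ell}{\ell},\qquad Q(\ell)=\frac{12-25\sin^2\ell}{13-25\sin^2\ell}.$$

On $(0,\pi/4]$ the function $Q$ is decreasing. So is the positive function $P$, because $\sin x\ge x-x^3/6$ gives

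$$(\log P)'=\frac2{\sin2\ell}-\frac1\ell-\frac1{\pi/2-\ell}\le\frac{2\ell}{3-2\ell^2}-\frac1{\pi/2-\ell}<0.$$

The last inequality is equivalent to $\pi\ell<3$.

Thus $PQ-1$ decreases while $Q\ge0$, and is negative afterwards. It follows that $h''$ changes sign at most once, from positive to negative. Since $h'$ vanishes at $0$ and $\pi/4$, we get $h'\ge0$ between these points. Hence $h\ge0$. ∎

**Proposition 3.2** *Let $u,u'$ be independent and uniform on the unit sphere of $\mathbf R^6$. Every triangle kernel on this sphere satisfies*

$$E[Y(u,u')\langle u,u'\rangle]\le(E|u_0|)^2.$$

**Proof:** Let $y(\ell)$ be the average of $Y$ over all rotations of a pair of points at angle $\ell$. The first condition in (3) gives $y(\pi-\ell)=-y(\ell)$. The second, applied to three points on a random great circle, gives $y(\alpha)+y(\beta)\le1+y(\alpha+\beta)$. Hence $\varphi(\ell)=1-2\ell/\pi-y(\ell)$ satisfies the hypotheses of Lemma 3.1.

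The angle $\ell$ between $u$ and $u'$ has density proportional to $\sin^4\ell$, and $\varphi(\ell)\cos\ell$ is symmetric about $\pi/2$. The lemma therefore gives

$$E[Y(u,u')\langle u,u'\rangle]\le E[(1-2\ell/\pi)\langle u,u'\rangle].$$

For a uniform unit vector $z$ we have $1-2\ell/\pi=E_z[\mathrm{sgn}\langle z,u\rangle\,\mathrm{sgn}\langle z,u'\rangle]$. So the right side equals $E_z\big|E_u[u\,\mathrm{sgn}\langle z,u\rangle]\big|^2=(E|u_0|)^2$. ∎

### 3.2 A Criterion in the Convex Order

Let $u=(u_0,\tilde u)$ be uniform on the unit sphere of $\mathbf R^{1+d}$. Let $T_d$ have the law of $\tilde u/u_0$ after reweighting by $|u_0|/E|u_0|$. Its density is proportional to

$$(1+|x|^2)^{-(d+2)/2},$$

so it is a scaled Student vector with two degrees of freedom. Each coordinate has mean absolute value one. Replacing $u$ by a standard Gaussian vector gives the same law. In particular, for $d\le5$ the first $d$ coordinates of $T_5$ are distributed as $T_d$.

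**Theorem 3.3** *Let $S$ be a centered finite data set in $\mathbf R^d$, with $d\le5$, and let $c>0$. If $S\prec\sqrt c\,T_d$, then $g_{LP}(S)\le c$. In particular, if $S\prec\sqrt{g(S)}\,T_d$, then (1) has exactly the optimal value of MSSC.*

**Proof:** Scale so that $c=1$, and pad the points with zeros to lie in $\mathbf R^5$. By symmetry, $(T_d,0)$ is a conditional expectation of $T_5$, so $S\prec T_5$. Apply Lemma 2.4 with $v(u)=u$, using Proposition 3.2. ∎

The same bound for the true gain holds in every dimension.

**Lemma 3.4** *For any $d$, if $X\prec\sqrt c\,T_d$, then $g(X)\le c$.*

**Proof:** Take $c=1$ and a coupling with $E[T_d\mid X]=X$. Let $A$ be an event of probability $p$ determined by $X$, and let $\chi(T_d)=E[2\cdot1_A-1\mid T_d]\in[-1,1]$. Then

$$\big(2p-1,\ 2E[X1_A]\big)=\frac{E[\mathrm{sgn}(u_0)\chi(\tilde u/u_0)\,u]}{E|u_0|}.$$

The inner product of the right side with a unit vector $z$ is at most $E|\langle z,u\rangle|/E|u_0|=1$. Its norm is therefore at most one, which gives $|E[X1_A]|^2\le p(1-p)$. ∎

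**Lemma 3.5** *Let $X$ be a random vector in $\mathbf R^d$ of one of the following kinds:*

*(a) $X$ has a rotation-invariant log-concave density, or is uniform on a sphere about the origin;*

*(b) $X$ is the balanced mixture of $N(\mu e_1,I)$ and $N(-\mu e_1,I)$, where $e_1$ is the first coordinate vector.*

*Then $X\prec(E|X_1|)\,T_d$ and $g(X)=(E|X_1|)^2$.*

**Proof:** The event $\{X_1>0\}$ in (2) gives $g(X)\ge(E|X_1|)^2$. By Lemma 3.4, only the first assertion needs proof.

We use the cut criterion of Karlin and Novikoff [7]. If two densities $f_1,f_2$ on $(0,\infty)$ have the same finite mean, and $\{f_1>f_2\}$ is an interval, then $f_1\prec f_2$.

(a) Write $X=R\Theta$, with $\Theta$ uniform on the unit sphere and independent of $R=|X|$. Put $a_d=E|\Theta_1|\le d^{-1/2}$. Scale so that $E|X_1|=1$, which makes $ER=E|T_d|=1/a_d$. It suffices to show that $R\prec|T_d|$. This is clear when $R$ is constant.

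Otherwise, let $\Gamma$ have density $b^dr^{d-1}e^{-br}/(d-1)!$ with $b=da_d$, so that $E\Gamma=ER$. The ratio of the density of $R$ to that of $\Gamma$ is log-concave. Hence $R\prec\Gamma$.

The density of $|T_d|$ is $d\,r^{d-1}(1+r^2)^{-d/2-1}$. The logarithm of the ratio of the density of $\Gamma$ to this density is

$$\log(b^d/d!)-br+(d/2+1)\log(1+r^2).$$

It is nonpositive at $r=0$, since $b^d\le d^{d/2}\le d!$. Its derivative is positive exactly on the interval where $(d+2)r>b(1+r^2)$. The set where the function is positive is therefore an interval, and $\Gamma\prec|T_d|$.

(b) Let $\gamma$ be standard normal and put $\tau=E|X_1|/E|\gamma|\ge1$. The ratio of the densities of $|X_1|$ and $\tau|\gamma|$ is a constant multiple of

$$\cosh(\mu x)\exp\big(-(1-\tau^{-2})x^2/2\big).$$

This is log-concave as a function of $x^2$. Hence $|X_1|\prec\tau|\gamma|$, and so $X_1\prec\tau\gamma$. Also $\gamma\prec\tau\gamma$. The coordinates of $X$ are independent, so $X\prec N(0,\tau^2I)$. Now apply (a) to this Gaussian. ∎

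The lemma also supplies finite instances with no gap at all. Divide a standard Gaussian in dimension $d\le5$ into cells of equal probability, none of which crosses the hyperplane $x_1=0$. The cell centroids form a data set $S\prec\sqrt{2/\pi}\,T_d$ with $g(S)\ge2/\pi$, so Theorem 3.3 gives $g_{LP}(S)=g(S)$.

### 3.3 The Threshold

**Theorem 3.6** *Let $X$ in $\mathbf R^d$ have a rotation-invariant log-concave density, or be uniform on a sphere about the origin.*

*(i) If $d\le5$, then (1) is asymptotically tight for $X$, and for $MX$ for every nonzero matrix $M$.*

*(ii) If $d\ge6$, then (1) has a gap for $X$. Moreover, $\liminf g_{LP}(S_n)\ge\frac{\sqrt d}3\,g(X)$ almost surely.*

*For $d\le5$, (1) is also asymptotically tight for every balanced mixture of two spherical Gaussians of equal variance.*

**Proof:** For $X$ itself and for the mixtures, tightness when $d\le5$ follows from Lemma 3.5, Theorem 3.3 and Lemma 2.2.

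For $MX$, after an isometry and a scaling we may assume that $M$ is square with operator norm one. Then $M$ is a convex combination of orthogonal matrices, so $MX\prec X$. Splitting along a leading singular direction gives $g(MX)\ge(E|X_1|)^2=g(X)$. The same three results now prove (i).

For (ii), write $X=R\Theta$ as before. Put $a=a_d$, $b=a^2$ and $c=g(X)=(ER)^2b$. Write $x_-=\max(-x,0)$. Lemma 2.3 with $B=\{\langle X,X'\rangle<-c\}$ gives a gap as soon as

$$E(\langle X,X'\rangle+c)_->c.$$

We have $\langle X,X'\rangle=RR't$, where $t$ is distributed as $\Theta_1$ and is independent of $R,R'$. By Jensen's inequality,

$$E(\langle X,X'\rangle+c)_-\ge(ER)^2E(t+b)_-=\tfrac12(ER)^2\big(E|t+b|-b\big).$$

So it suffices to show that $E|t+b|>3b$. The symmetry of $t$ gives

$$E|t+b|=a+E(b-|t|)_+.$$

The sequence $a_d$ is decreasing and $a_7=5/16<1/3$. Hence $a>3b$ for all $d\ge7$.

For $d=6$, the density of $t$ is $\frac8{3\pi}(1-t^2)^{3/2}$. Thus $a=\frac{16}{15\pi}>0.3395$ and $0.1152<b<0.1154$. The density exceeds $0.83$ on $[-b,b]$, so

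$$E|t+b|>0.3395+0.83\,b^2>0.35>3b.$$

Finally, Lemma 2.3 with $B=\{\langle X,X'\rangle<0\}$ gives the lower bound $\frac13E|\langle X,X'\rangle|=c/(3a)\ge c\sqrt d/3$. ∎

## 4 Noise of Arbitrary Dimension

The experiments in [3] find (1) exact on some data sets with hundreds of features. This suggests that, for anisotropic data, the number of coordinates is not the relevant quantity. The next theorem identifies the relevant quantity for a signal on a line with Gaussian noise. The signal need not have two modes or a margin.

**Theorem 4.1** *Let $X=(\xi,w)$, where $\xi$ is a nonconstant centered real variable with finite variance, and $w\sim N(0,\Sigma)$ is independent of $\xi$ and has any finite dimension.*

*(i) If $\|\Sigma\|_F\le g(X)/20$, then (1) is asymptotically tight for $X$.*

*(ii) If $\|\Sigma\|_F\ge5g(X)$, then (1) has a gap for $X$.*

**Proof:** Put $F=\|\Sigma\|_F$, $r(w)=|\Sigma^{1/2}w|$ and $\eta=\langle w,w'\rangle$, where $w'$ is an independent copy of $w$. Given $w$, the variable $\eta$ is $N(0,r(w)^2)$. If $F>0$, then $r^2/F^2$ is a convex combination of squares of standard normals. Jensen's inequality gives

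$$Er\ge\sqrt{2/\pi}\,F,\qquad Er^2=F^2,\qquad Er^4\le3F^4,\qquad Er^6\le15F^6.\tag{5}$$

Lemma 2.3 with $B=\{\eta<0\}$ now yields

$$\liminf g_{LP}(S_n)\ge\tfrac13E|\eta|\ge\frac{2F}{3\pi}.\tag{6}$$

This proves (ii). We prove (i) in four steps.

*Step 1: reduction to a circle.* By (2) and the Cauchy–Schwarz inequality, $g(X)\le g(\xi)+F$. We may therefore scale so that $g(\xi)=1$ and $F\le1/19$. For real $x$, with $p=P(\xi>x)$, formula (2) gives

$$E(\xi-x)_+\le\sqrt{p(1-p)}-xp\le\tfrac12\big(\sqrt{1+x^2}-x\big)=E(T_1-x)_+.$$

This is Scarf's bound [15], with the gain in place of the variance. Both variables are centered, so $\xi\prec T_1$. Hence $X\prec(T_1,w)$, where the two components are independent.

Let $\Omega$ consist of the pairs $(\theta,w)$, with $\theta$ uniform modulo $2\pi$ and independent of $w$. Take the involution $(\theta,w)\mapsto(\theta+\pi,w)$ and the map $v=(\cos\theta,\sin\theta,w\cos\theta)$. In Lemma 2.4 this gives $m=2/\pi$ and $V=(T_1,w)$.

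Since $g(X)\ge g(\xi)=1$, Lemmas 2.2 and 2.4 reduce (i) to the inequality

$$E[Y\cos(\theta-\theta')]+N\le\frac4{\pi^2},\qquad N:=E[Y\eta\cos\theta\cos\theta'],\tag{7}$$

for every triangle kernel $Y=Y((\theta,w),(\theta',w'))$. We write $\theta'=\theta+\varepsilon\ell$, where $\varepsilon$ is a random sign and $\ell$ is uniform on $[0,\pi]$.

*Step 2: the main term.* Let $\bar Y(\theta,w;\psi)$ be the average of $Y((\theta,w),(\psi,w''))$ over $w''\sim N(0,\Sigma)$. For $x\in[0,\pi]$ define

$$\varphi_w(x)=1-\frac{2x}\pi-E_{\theta,\varepsilon}\bar Y(\theta,w;\theta+\varepsilon x),\qquad\varphi=E\varphi_w,\qquad\Phi_w(x)=\int_0^x\varphi_w.$$

Then $\varphi_w(\pi-x)=-\varphi_w(x)$, and so $\Phi_w(\pi-x)=\Phi_w(x)$.

Average (3) with middle point $(\theta,w)$ and outer angles $\theta-\varepsilon\alpha$ and $\theta+\varepsilon\beta$. This gives $\varphi_w(\alpha)+\varphi_w(\beta)\ge\varphi(\alpha+\beta)$. Integrating over $\alpha+\beta=x$ yields $2\Phi_w(x)\ge x\varphi(x)$. Replacing $x$ by $\pi-x$ yields $2\Phi_w(x)\ge-(\pi-x)\varphi(x)$. One of these two bounds is nonnegative, so $\Phi_w\ge0$.

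Put $D_w=\int_0^{\pi/2}\Phi_w(x)\sin x\,dx\ge0$. Integration by parts gives

$$E[Y\cos(\theta-\theta')]=\frac4{\pi^2}-\frac2\pi ED_w.\tag{8}$$

This proves (7) when $F=0$, so assume $F>0$.

*Step 3: the noise term.* For $\alpha\in[0,\ell]$ and $\beta\in[0,\pi-\ell]$, condition (3) gives $L\le Y\le U$, where

$$
\begin{aligned}
L&=\bar Y(\theta,w;\theta+\varepsilon\alpha)+\bar Y(\theta',w';\theta+\varepsilon\alpha)-1,\\
U&=1-\bar Y(\theta,w;\theta-\varepsilon\beta)-\bar Y(\theta'-\varepsilon\pi,w';\theta-\varepsilon\beta).
\end{aligned}
$$

If $\alpha$ and $\beta$ do not depend on $\theta$ or $\varepsilon$, then

$$E_{\theta,\varepsilon}(U-L)=\varphi_w(\alpha)+\varphi_{w'}(\ell-\alpha)+\varphi_w(\beta)+\varphi_{w'}(\pi-\ell-\beta).\tag{9}$$

We choose these angles according to the sizes of $w$ and $w'$. Put $\rho(w)=(r(w)^2+3F^2)^{1/2}$ and $t=\rho(w')/\rho(w)$. Let $\kappa$, independent of all else, be the ratio of the norms of two independent standard Gaussian vectors in the plane. Set

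$$\alpha=\arg(\kappa t+e^{i\ell}),\qquad\beta=\arg(\kappa t+e^{i(\pi-\ell)}).$$

Since $\rho$ is even, each summand of $L$ and $U$ is even in $w$ or even in $w'$. The variable $\eta$ is odd in each. So for fixed $\theta,\varepsilon,\ell,\kappa$ we have $E[L\eta]=E[U\eta]=0$. Subtracting $(L+U)/2$ from $Y$ then gives

$$|E_{w,w'}[Y\eta]|\le\tfrac12E_{w,w'}[(U-L)|\eta|].$$

The substitution $(w,w',\kappa)\mapsto(w',w,1/\kappa)$ replaces $\alpha$ by $\ell-\alpha$. The substitution $\ell\mapsto\pi-\ell$ exchanges $\alpha$ and $\beta$. Both preserve $\eta$ and the joint law. The four terms of (9) therefore contribute equally, and

$$|N|\le2E[|\eta|\,\varphi_w(\alpha)].\tag{10}$$

*Step 4: comparison with $D_w$.* Given $t$, the angle $\alpha$ is distributed as $|\arg(tR+\gamma_1+i\gamma_2)|$. Here $\gamma_1,\gamma_2$ are standard normal, $P(R>x)=e^{-x^2/2}$, and the three are independent. For $0<x<\pi/2$, the symmetry of $\gamma_2$ gives

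$$
\begin{aligned}
H(x)&:=P(\alpha<x)-P(\alpha>\pi-x)=E\,\mathrm{sgn}(tR+\gamma_1+\gamma_2\cot x)\\
&=P(|\gamma_1|<tR\sin x)=\frac{t\sin x}{\sqrt{1+t^2\sin^2x}}.
\end{aligned}
$$

We have $H'(\pi/2)=0$ and

$$-H''(x)=t\sin x\,\frac{1+t^2\sin^2x+3t^2\cos^2x}{(1+t^2\sin^2x)^{5/2}}\le(t+3t^3)\sin x.$$

Using $\Phi_w\ge0$, we obtain

$$E_{\ell,\kappa}\,\varphi_w(\alpha)=\int_0^{\pi/2}\varphi_wH'=-\int_0^{\pi/2}\Phi_wH''\le(t+3t^3)D_w.$$

By (5), $E\rho^2=4F^2$ and $E\rho^6\le96F^6$. Also $r/\rho\le1$ and $r/\rho^3\le2/(9\sqrt3F^2)$. For each $w$, the Cauchy–Schwarz inequality therefore gives

$$E_{w'}\big[|\eta|(t+3t^3)\big]\le\frac r\rho\,2F+\frac{3r}{\rho^3}\sqrt{96}\,F^3\le\Big(2+\frac{8\sqrt2}3\Big)F<6F.$$

Thus (10) yields $|N|\le12F\,ED_w$. Since $12/19<2/\pi$, this and (8) prove (7). ∎

The two theorems can be combined for a single Gaussian.

**Corollary 4.2** *Let $X$ be a nonconstant centered Gaussian in dimension $d\ge6$, with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Then (1) is asymptotically tight if*

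$$\Big(\sum_{i\ge6}\lambda_i^2\Big)^{1/2}\le\frac{\lambda_1-\lambda_2}{32},$$

*and it has a gap if $\sum_i\lambda_i^2>9\lambda_1^2$.*

**Proof:** We have $X\prec N(0,\lambda_1I)$. Lemmas 3.4 and 3.5, together with the split along the leading eigenvector, give $g(X)=2\lambda_1/\pi$. The computation (6) with $w=X$ proves the second assertion.

For the first, generate the sample by scaling the coordinates of a fixed standard Gaussian sample. Then $g_{LP}(S_n)$ is a maximum of linear functions of $\lambda$, so it is subadditive in $\lambda$. Write

$$\lambda=(\lambda_2,\lambda_2,\lambda_3,\lambda_4,\lambda_5,0,\dots,0)+(\lambda_1-\lambda_2,0,0,0,0,\lambda_6,\dots,\lambda_d).$$

By Theorem 3.6, the LP gain of the first summand tends to $2\lambda_2/\pi$. By Theorem 4.1 and $10\pi<32$, that of the second tends to $2(\lambda_1-\lambda_2)/\pi$. A zero summand has gain zero. The two limits add up to $g(X)$. ∎

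## 5 Relation to the SDP Relaxation

The SDP relaxation of [10, 11] replaces the last line of (1) by $Z\succeq0$. We define its gain and its gap as before.

**Proposition 5.1** *Let $X$ be rotation invariant as in Theorem 3.6. For every $d\ge2$, the SDP has a gap for $X$.*

**Proof:** Let $\theta_i=s_i/|s_i|$, with average $\bar\theta$, and put $z_i=(\theta_i-\bar\theta)/(1+|\bar\theta|)$. Then $|z_i|\le1$ and $\sum z_i=0$. The matrix $Z^0_{ij}=(1+\langle z_i,z_j\rangle)/n$ is positive semidefinite and doubly stochastic, with trace at most two. Some convex combination of $Z^0$ and $I$ is therefore feasible. Its gain is at least that of $Z^0$, because $I\succeq Z^0$.

The gain of $Z^0$ converges almost surely to $\|E[X\Theta^T]\|_F^2=(E|X|)^2/d$. For $d\ge2$ we have $a_d^2<1/d$, so this exceeds $g(X)=(E|X|)^2a_d^2$. ∎

On these distributions the LP is thus strictly stronger in the limit for $2\le d\le5$. For standard Gaussian data in high dimension the order is reversed. The SDP gain is at most the largest eigenvalue of the sample covariance, because $Z-ee^T/n$ is positive semidefinite with trace one. The LP gain grows at least like $\sqrt d$.

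## 6 Conclusions

For two clusters, the triangle inequalities of Peng and Xia can determine the limiting optimal value without any cluster structure. On rotation-invariant log-concave data they do so precisely up to dimension five. For a signal on a line with independent orthogonal Gaussian noise, the deciding quantity is the Frobenius norm of the noise covariance relative to the gain, up to a factor of 100.

We leave several questions open.

1. We could not decide whether (1) has the exact optimal value on every planar data set.
2. We do not know how often its solution on a finite Gaussian sample is integral.
3. The constants in Section 4 are unlikely to be sharp, and the exact set of Gaussian spectra for which (1) is asymptotically tight is unknown.
4. It remains to be seen how the dimension threshold moves when $k\ge3$, or when the constraint $Z\succeq0$ is added to (1).
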